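# Sharp geometric properties of Clayton-like random fields with arbitrary marginal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Clayton random field $U_\nu$ is a spatial copula model built from $\nu+2$ independent copies of a Gaussian random field $Z$. Its geometric properties were stated for $\nu=2$ and conjectured for the other values of $\nu$. In this paper, we determine them for every $\nu$. We prove that $U_\nu$ is $m$ times mean-square differentiable if and only if $Z$ is and $m\le\lceil\nu/2\rceil$, and that it is long-range dependent if and only if the correlation of $Z$ is not square integrable. Both statements correct the earlier ones, even for $\nu=2$. We extend the differentiability criterion to fractional orders and to all marginal distributions with finite variance, and we give exact thresholds for the continuity and differentiability of the sample paths. We also obtain the multivariate density as a convergent series, which proves the conjectured tail independence. As an application, we compute the exact mean-square differentiability under beta marginals and show that Gaussian marginals rule it out.

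*Keywords:* Beta random fields, Jacobi polynomials, Long-range dependence, Mean-square differentiability, Spatial copula.

## 1. Introduction

A correlation family is useful in geostatistics largely because its parameters control the smoothness and the memory of a Gaussian random field [15]. Many non-Gaussian models are pointwise functions of independent Gaussian fields, and it is important to know how much of this control survives the transformation.

Bevilacqua, Alvarado and Caamaño-Carrillo [2] introduced one such model, the Clayton random field $U_\nu$. It has uniform marginals, and the integer $\nu$ governs its reflection asymmetry; see [5] for its place among spatial copulas. They derived its bivariate distribution and its correlation. Their theorem on geometric properties [2, Theorem 5] states that $U_2$ inherits mean-square continuity, mean-square differentiability of every order and long-range dependence from the underlying Gaussian field. They conjectured the same for $\nu\ne2$, conjectured tail independence, and left the multivariate density open.

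The closest later work is by Bevilacqua and Araya [3]. They show that a function of Gaussian fields inherits $m$ mean-square derivatives if it belongs to the Gaussian Sobolev space of order $m$. For the Clayton field they compute the first-order Sobolev energy, and they apply their kriging results when the latent smoothness is below one.

In this paper, we replace [2, Theorem 5] by necessary and sufficient conditions that hold for every $\nu$. The main result, Theorem 4, shows that mean-square smoothness is inherited exactly below the order $\nu/2+1$. Theorem 3 shows that no choice of marginal distribution can lift this barrier, and determines the smoothness for each choice. The conjecture is therefore true for stationarity, mean-square continuity, first derivatives and compact support. It is false for derivatives of order above $\lceil\nu/2\rceil$ and for long-range dependence. Theorem 5 shows that the sample paths obey different thresholds, which involve the spatial dimension.

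Several of our tools are classical. The expansion of the multivariate gamma law goes back to [12, 14, 17]. The Jacobi eigenfunctions of the beta-binomial kernel are well known [7, 9]. The squaring of the correlation at long range is the Hermite rank two effect, studied for Fisher–Snedecor fields in [13]. Worsley [18] observed that smooth $F$ fields need enough degrees of freedom to avoid the ratio $0/0$. The key additional step here is the exact moment identity (6), which reduces all questions of mean-square smoothness to the decay of Jacobi coefficients.

Section 2 treats the auxiliary beta random field and its transformations. Section 3 specializes to the Clayton random field. Section 4 considers beta and unbounded marginals, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. A random field with beta marginals

Let $Z$ be a standard stationary Gaussian random field on $\mathbb R^d$ with correlation function $\rho\not\equiv1$, and let $Z_1,Z_2,\dots$ be independent copies of $Z$. For positive integers $\nu,\alpha$ put
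$$a=\nu/2,\qquad b=\alpha/2,\qquad c=a+b.$$
Let $X=(Z_1,\dots,Z_\nu)$ and $W=(Z_{\nu+1},\dots,Z_{\nu+\alpha})$. The auxiliary beta random field of [2] is
$$Y(s)=Y_{\nu,\alpha}(s)=\frac{\|X(s)\|^2}{\|X(s)\|^2+\|W(s)\|^2}.\tag{1}$$
Its marginal density is the beta density $\beta_{a,b}$. We write $(x)_k$ for the Pochhammer symbol and $r=\rho^2(h)$. The notation $u\asymp v$ means that $u/v$ stays between two positive constants.

The first theorem extends the bivariate density of [2, Theorem 1] to any number of sites.

**Theorem 1.** *Suppose that the correlation matrix $\Omega$ of $Z(s_1),\dots,Z(s_n)$ is nonsingular. Let $\Delta$ be a positive diagonal matrix with $2\Omega-\Delta$ positive definite, and put $R=I-\Delta^{1/2}\Omega^{-1}\Delta^{1/2}$. Define $\pi_a$, and likewise $\pi_b$, by*
$$\det\{I-R\operatorname{diag}(z)\}^{-a}=\sum_{k\in\mathbb N_0^n}\pi_a(k)\,z_1^{k_1}\cdots z_n^{k_n}.$$
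*Then $(Y(s_1),\dots,Y(s_n))$ has density*
$$f_Y(y)=\det(I-R)^c\sum_{k,l\in\mathbb N_0^n}\pi_a(k)\pi_b(l)\prod_{i=1}^n\beta_{a+k_i,\,b+l_i}(y_i).\tag{2}$$
*After division by $\prod_i\beta_{a,b}(y_i)$, the series converges absolutely and uniformly on $[0,1]^n$, and its sum is strictly positive there.*

For $n=2$ we may take $\Delta=(1-r)I$. Then $\det\{I-R\operatorname{diag}(z)\}=1-rz_1z_2$, and (2) becomes
$$f_Y(y_1,y_2)=(1-r)^c\sum_{k,l\ge0}\frac{(a)_k(b)_l\,r^{k+l}}{k!\,l!}\,\beta_{a+k,b+l}(y_1)\,\beta_{a+k,b+l}(y_2),\tag{3}$$
which is the Appell $F_4$ density of [2].

We now consider $S(s)=g\{Y(s)\}$, where $g\in L^2(\beta_{a,b})$ is not almost everywhere constant. Let $P_j$ be the orthonormal Jacobi polynomials of $\beta_{a,b}$. Put $g_j=\int gP_j\beta_{a,b}$ and $\sigma^2=\sum_{j\ge1}g_j^2$, and define
$$\lambda_j(r)=\frac{\Gamma(c+j)^2}{\Gamma(c)\Gamma(c+2j)}\,r^j\,{}_2F_1(j,j;c+2j;r),\qquad j\ge1.\tag{4}$$

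**Theorem 2.** *The correlation function of $S$ is*
$$\rho_S(h)=\sigma^{-2}\sum_{j\ge1}g_j^2\lambda_j\{\rho^2(h)\}=\sum_{k\ge1}p_k\,\rho^{2k}(h),\tag{5}$$
*where $p_k\ge0$, $\sum_kp_k=1$ and $p_1=cg_1^2/\{(c+1)\sigma^2\}$. For $0\le\eta<c$,*
$$\sum_{k\ge1}p_k\frac{\Gamma(k+\eta)}{\Gamma(k)}=\frac{\Gamma(c-\eta)}{\sigma^2\Gamma(c)}\sum_{j\ge1}g_j^2\,\frac{\Gamma(j+\eta)\Gamma(j+c)}{\Gamma(j)\Gamma(j+c-\eta)},\tag{6}$$
*while for $\eta\ge c$ the left side is infinite. Hence $\sum_kk^\eta p_k<\infty$ if and only if $\eta<c$ and $\sum_jj^{2\eta}g_j^2<\infty$.*

For $\tau>0$, call a stationary field *$\tau$-smooth* if its correlation is continuous and its spectral measure has a finite absolute moment of order $2\tau$. For an integer $m$, being $m$-smooth is the same as being $m$ times mean-square differentiable [15]. A Matérn field with smoothness parameter $\kappa$ is $\tau$-smooth exactly when $\tau<\kappa$. Some statements use the condition
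$$1-\rho(h)\asymp\|h\|^{2H}\quad\text{as }h\to0,\qquad\text{for some }H\in(0,1].\tag{7}$$

**Theorem 3.** *Let $\rho$ be continuous.*

*(i) For $\tau\ge1$, $S$ is $\tau$-smooth if and only if $Z$ is $\tau$-smooth, $\tau<c$ and $\sum_jj^{2\tau}g_j^2<\infty$.*

*(ii) For $0<\tau<1$ and under (7), $S$ is $\tau$-smooth if and only if $\tau<H$ and $\sum_jj^{2\tau/H}g_j^2<\infty$.*

*(iii) For an integer $m\ge1$, $S$ is $m$ times mean-square differentiable if and only if $Z$ is, $m<c$, and $g$ has a weak derivative of order $m$ on $(0,1)$ with*
$$\int_0^1\{g^{(m)}(y)\}^2\,y^{a+m-1}(1-y)^{b+m-1}\,dy<\infty.\tag{8}$$

The restriction $\tau<c$ applies even when $g$ is a polynomial. It reflects the singularity of the ratio (1) at the origin of $\mathbb R^{2c}$.

## 3. Clayton random fields

From now on $\alpha=2$, so that $b=1$ and $c=\nu/2+1$. The Clayton random field is $U_\nu=Y_{\nu,2}^{\nu/2}$. Theorem 1 settles the tail conjecture of [2], and gives the exact tail order in the sense of [11].

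**Corollary 1.** *If $\Omega$ is nonsingular, the copula density $f_U$ of $(U_\nu(s_1),\dots,U_\nu(s_n))$ is continuous and strictly positive on $[0,1]^n$. Consequently, as $t\downarrow0$,*
$$\Pr\{\max_iU_\nu(s_i)\le t\}\sim f_U(0,\dots,0)\,t^n,\qquad \Pr\{\min_iU_\nu(s_i)>1-t\}\sim f_U(1,\dots,1)\,t^n.$$
*For $n=2$ and $r<1$, both tail dependence coefficients vanish, and*
$$f_U(0,0)=\frac{{}_2F_1(-\nu/2,-\nu/2;1;r)}{(1-r)^{\nu/2}},\qquad f_U(1,1)=\frac{1+2r/\nu}{1-r}.$$

### 3.1. Correlation function and geometric properties

As in [2], a field is called long-range dependent when its correlation is not absolutely integrable over $\mathbb R^d$. The following theorem is our main result.

**Theorem 4.** *For every $\nu\ge1$, with $a=\nu/2$,*
$$\rho_{U_\nu}(h)=12a\sum_{j\ge1}(2j+a)\left\{\frac{(-a)_j}{(2a)_{j+1}}\right\}^2\lambda_j\{\rho^2(h)\},\tag{9}$$
*and the sum has only $\nu/2$ nonzero terms when $\nu$ is even. Moreover:*

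*(i) $U_\nu$ is strictly stationary, and it is mean-square continuous if and only if $Z$ is.*

*(ii) For every $\tau>0$, $U_\nu$ is $\tau$-smooth if and only if $Z$ is $\tau$-smooth and $\tau<\nu/2+1$. In particular, $U_\nu$ is $m$ times mean-square differentiable if and only if $Z$ is and $m\le\lceil\nu/2\rceil$.*

*(iii) With $p_1=3\nu(\nu+2)/\{4(\nu+1)^2\}$, we have $p_1\rho^2\le\rho_{U_\nu}\le\rho^2$, and $\rho_{U_\nu}\sim p_1\rho^2$ as $\rho\to0$.*

*(iv) $U_\nu$ is long-range dependent if and only if $\int_{\mathbb R^d}\rho^2=\infty$. Also, $\rho_{U_\nu}(h)=0$ if and only if $\rho(h)=0$.*

Parts (ii) and (iv) contradict parts (iii) and (iv) of [2, Theorem 5]. The discrepancy can be checked from the closed form in [2, Corollary 1], which is correct:
$$\rho_{U_2}=2r^{-2}\{r(3r-1)-(1-r)^2\ln(1-r)\}-3=\tfrac23r+O(r^2).$$
For $\rho(h)=e^{-\|h\|^2/2}$, the logarithm produces a term of order $\|h\|^4\ln\|h\|$, so $U_2$ is not twice mean-square differentiable. For $\rho(h)=(1+\|h\|^2)^{-\theta/2}$ with $d/2<\theta\le d$, the field $Z$ is long-range dependent and $U_2$ is not.

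The proof also shows that the transformation defining $U_\nu$ has Gaussian Sobolev regularity $\eta$ exactly when $\eta<\nu/2+1$. Thus Assumption 3 of [3], the condition on the transformation in their kriging theorem, holds for $U_\nu$ exactly when the latent smoothness is below $\nu/2+1$.

We now turn to the sample paths.

**Theorem 5.** *Assume (7).*

*(i) If $H<1$, then $U_\nu$ has a continuous version if and only if $(\nu+2)H\ge d$. If $H=1$, it has one if and only if $\nu+2>d$. When the relevant condition fails, with positive probability there is a site every neighborhood of which contains continuity points with $U_\nu=0$ and with $U_\nu=1$.*

*(ii) Let $H=1$ and let $Z$ have $C^m$ paths, $m\ge1$. Then $U_\nu$ has a $C^m$ version if and only if $\nu+2>d$ and, in addition, $\nu$ is even or $\nu>\min(d,m)$.*

The exponential model and the model $(1-\|h\|/b_0)_+^4$ used in [2] both have $H=1/2$. With either one, continuous paths require $\nu\ge2$ in the plane and $\nu\ge4$ in $\mathbb R^3$.

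Pathwise and mean-square differentiability do not imply each other. For $\rho(h)=e^{-\|h\|^2/2}$ in the plane, $U_1$ is mean-square differentiable but has no $C^1$ version. For the same $\rho$, the field $U_2$ has $C^\infty$ paths but only one mean-square derivative.

## 4. Application to beta and other marginal distributions

Let $F$ be a nondegenerate distribution function with finite variance, and let $S=F^{-1}(U_\nu)$. It is argued in [2, Section 4] that, for continuous $F$, the field $S$ inherits the mean-square differentiability of $U_\nu$. The next theorem shows how the answer depends on $F$.

**Theorem 6.** *(i) Parts (i) and (iv) of Theorem 4 hold for $S$.*

*(ii) Let $F$ be the beta distribution with shape parameters $\xi,\delta>0$. Put*
$$m_0=\begin{cases}\infty,&\nu/(2\xi)\in\mathbb N,\\ \nu/2+\nu/\xi,&\text{otherwise},\end{cases}\qquad m_1=\begin{cases}\infty,&1/\delta\in\mathbb N,\\ 1+2/\delta,&\text{otherwise}.\end{cases}$$
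*Then $S$ is $m$ times mean-square differentiable if and only if $Z$ is and $m<\min(\nu/2+1,m_0,m_1)$.*

*(iii) If $\limsup_{u\uparrow1}F^{-1}(u)/\sqrt{-\ln(1-u)}>0$, then $S$ is not mean-square differentiable, whatever $\nu$ and $\rho$ are.*

By part (ii), a beta field with $\delta\ge2$ has at most one mean-square derivative. This covers the marginals fitted to the vegetation data in [2]. Part (iii) applies to Gaussian, gamma and log-Gaussian marginals, and to Student marginals with finite variance.

## 5. Concluding remarks

The parameter $\nu$ was introduced to describe reflection asymmetry, but it also limits the smoothness of the field and decides whether its paths are continuous. It should therefore be chosen together with the underlying correlation and the marginal distribution. In particular, a very smooth $Z$ may add no mean-square derivatives to the resulting model.

Two limitations remain. The series (2) has $2n$ indices, so it does not make full likelihood inference practical for large $n$. Theorems 3(ii) and 5 assume (7), which excludes variograms with logarithmic factors.

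## Appendix

We use two standard identities [1, Chapter 2]. The first is Euler's transformation
$${}_2F_1(A,B;C;r)=(1-r)^{C-A-B}{}_2F_1(C-A,C-B;C;r).$$
The second is Gauss's sum
$${}_2F_1(A,B;C;1)=\frac{\Gamma(C)\Gamma(C-A-B)}{\Gamma(C-A)\Gamma(C-B)},\qquad C>A+B.$$
For positive parameters with $C\le A+B$, the series at $1$ diverges. Outside these formulas, $C$ denotes a positive constant that may change from line to line.

### Proof of Theorem 1

The assumption on $\Delta$ gives $\|R\|<1$. Hence $\det\{I-R\operatorname{diag}(z)\}$ has no zero on the polydisc of radius $1/\|R\|$. By Cauchy's estimates, $|\pi_a(k)|$ and $|\pi_b(k)|$ decay geometrically in $k_1+\dots+k_n$.

Put $G_i=\|X(s_i)\|^2/(2\Delta_{ii})$ and $T=\operatorname{diag}(t)$ with $t_i\ge0$. Since $\Delta^{-1/2}\Omega\Delta^{-1/2}=(I-R)^{-1}$,
$$\mathrm Ee^{-\sum_i t_iG_i}=\frac{\det(I-R)^a}{\det(I+T-R)^a}=\det(I-R)^a\sum_k\pi_a(k)\prod_i(1+t_i)^{-a-k_i}.$$
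Laplace transforms determine finite signed measures. So the law of $(G_i)$ is the combination, with weights $\det(I-R)^a\pi_a(k)$, of products of gamma laws with shapes $a+k_i$. The same holds for $W$, with $b$ in place of $a$. Taking the product of the two laws and forming the ratios (1) gives (2).

For integers $k,l\ge0$, we have $\binom{k+l}ky^k(1-y)^l\le1$, and therefore
$$\frac{\beta_{a+k,b+l}(y)}{\beta_{a,b}(y)}=\frac{(c)_{k+l}}{(a)_k(b)_l}\,y^k(1-y)^l\le\frac{(c)_{k+l}}{(k+l)!}\,\frac{k!}{(a)_k}\,\frac{l!}{(b)_l}.\tag{10}$$
The bound grows polynomially in $k+l$, which proves absolute and uniform convergence.

The sum is a continuous version of a fixed density ratio, so it does not depend on $\Delta$. Choose $\Delta$ with $\Omega-\Delta$ positive semidefinite. Then $R$ is positive semidefinite, and $\det\{I-R\operatorname{diag}(z)\}^{-a}$ is the moment generating function of a nonnegative random vector. That vector is half the sum of the coordinatewise squares of $\nu$ independent $N(0,R)$ vectors. Thus $\pi_a\ge0$, and likewise $\pi_b\ge0$. The term $k=l=0$ bounds the sum below by $\det(I-R)^c>0$. ∎

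### Proof of Theorem 2

Let $r<1$, and let $Y_1,Y_2$ be the values of $Y$ at two sites with lag $h$. Group (3) according to $L=k+l$ and use the equality in (10). This gives
$$\mathrm E\{\phi(Y_2)\mid Y_1=y\}=(1-r)^c\sum_{L\ge0}\frac{(c)_Lr^L}{L!}\,T_L\phi(y),$$
where
$$T_L\phi(y)=\sum_{k=0}^L\binom Lky^k(1-y)^{L-k}\int_0^1\phi\,\beta_{a+k,b+L-k}.$$
By (10), $T_L$ is symmetric on $L^2(\beta_{a,b})$. It maps $y^j$ to $\mathrm E(a+K)_j/(c+L)_j$, where $K$ is binomial with parameters $L$ and $y$. This is a polynomial of degree at most $j$, in which $y^j$ has coefficient $L(L-1)\cdots(L-j+1)/(c+L)_j$. By symmetry, $P_j$ is an eigenfunction of $T_L$ with that eigenvalue.

Summing over $L=j+i$, we find that $P_j$ is an eigenfunction of the conditional expectation, with eigenvalue
$$(1-r)^c\sum_{i\ge0}\frac{\Gamma(c+j+i)^2\,r^{j+i}}{\Gamma(c)\Gamma(c+2j+i)\,i!}=\frac{\Gamma(c+j)^2\,r^j(1-r)^c}{\Gamma(c)\Gamma(c+2j)}\,{}_2F_1(c+j,c+j;c+2j;r).$$
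By Euler's transformation this equals $\lambda_j(r)$. Conditional expectation is bounded on $L^2$, so the first equality in (5) follows. It also holds for $r=1$, because then $Y_1=Y_2$, and $\lambda_j(1)=1$ by Gauss's sum.

Write $\lambda_j(r)=\sum_{k\ge j}w_{jk}r^k$. By (4), $w_{jk}>0$ and $w_{11}=c/(c+1)$. The second equality in (5) holds with $p_k=\sigma^{-2}\sum_{j\le k}g_j^2w_{jk}$.

For $k=j+i$ we have $\Gamma(k+\eta)/\Gamma(k)=\Gamma(j+\eta)(j+\eta)_i/\{\Gamma(j)(j)_i\}$. Hence
$$\sum_{k\ge j}w_{jk}\frac{\Gamma(k+\eta)}{\Gamma(k)}=\frac{\Gamma(c+j)^2\,\Gamma(j+\eta)}{\Gamma(c)\Gamma(c+2j)\Gamma(j)}\,{}_2F_1(j,j+\eta;c+2j;1).$$
For $\eta\ge c$ this is infinite for every $j\ge1$, and some $g_j$ with $j\ge1$ is nonzero. For $\eta<c$, Gauss's sum and Tonelli's theorem give (6). The last assertion follows from $\Gamma(x+\eta)/\Gamma(x)\sim x^\eta$. ∎

### Proof of Theorem 3

Let $\omega,\omega_1,\omega_2,\dots$ be independent random vectors whose law is the spectral measure of $Z$. This law is symmetric and is not concentrated at $0$. By (5), the spectral moment of $S$ of order $2\tau$ is
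$$\sum_kp_kM_k,\qquad M_k=\mathrm E\|\omega_1+\dots+\omega_{2k}\|^{2\tau}.$$
For any vectors $x,x'$ we have $\|x\|^{2\tau}\le\|x+x'\|^{2\tau}+\|x-x'\|^{2\tau}$. By symmetry, $\mathrm E\|\omega\|^{2\tau}\le2M_k$ for all $k$. So, for every $\tau>0$, the $\tau$-smoothness of $Z$ is necessary for that of $S$.

(i) Let $\tau\ge1$ and $\mathrm E\|\omega\|^{2\tau}<\infty$. Jensen's inequality gives $M_k\ge(2k\,\mathrm E\|\omega\|^2)^\tau$. The Marcinkiewicz–Zygmund inequality, applied to each coordinate, gives $M_k\le Ck^\tau$. Thus $M_k\asymp k^\tau$, and Theorem 2 applies with $\eta=\tau$.

(ii) For $0<\tau<1$, the integral $\int\{1-\cos(x^\top h)\}\|h\|^{-d-2\tau}dh$ is a positive constant times $\|x\|^{2\tau}$. Therefore
$$M_k=C_{d,\tau}\int_{\mathbb R^d}\{1-\rho^{2k}(h)\}\,\|h\|^{-d-2\tau}\,dh.\tag{11}$$
Under (7), $1-\rho^{2k}(h)\asymp\min(1,k\|h\|^{2H})$ on a fixed small ball, uniformly in $k$. The integral outside that ball is bounded in $k$. Hence $M_k=\infty$ for $\tau\ge H$, and $M_k\asymp k^{\tau/H}$ for $\tau<H$. In the latter case $\tau/H<1\le c$, and Theorem 2 applies with $\eta=\tau/H$.

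(iii) By (i), it suffices to show that (8) is equivalent to $\sum_jj^{2m}g_j^2<\infty$. Put $v_m(y)=\{y(1-y)\}^m\beta_{a,b}(y)$. The derivatives $P_j^{(m)}$, $j\ge m$, are Jacobi polynomials for the weight $v_m$ [1, Chapter 6]. They form a complete orthogonal system in $L^2(v_m)$, with squared norms
$$\frac{j!}{(j-m)!}\,(j+c-1)_m\asymp j^{2m}.$$
If $\sum_jj^{2m}g_j^2<\infty$, then $\sum_jg_jP_j^{(m)}$ converges in $L^2(v_m)$. Its sum is the weak derivative $g^{(m)}$, so (8) holds.

Conversely, under (8) we can write $g^{(m)}=\sum_{j\ge m}e_jP_j^{(m)}$ with $\sum_jj^{2m}e_j^2<\infty$. The function $g-\sum_{j\ge m}e_jP_j$ has zero weak derivative of order $m$, so it is a polynomial of degree less than $m$. Hence $g_j=e_j$ for $j\ge m$. ∎

### Proof of Corollary 1

The map $y\mapsto y^a$ has derivative $\beta_{a,1}(y)$. So $f_U(u)=f_Y(y)/\prod_i\beta_{a,1}(y_i)$ with $y_i=u_i^{1/a}$. Theorem 1 gives continuity and positivity, and the two asymptotic relations follow by integration over small cubes.

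By (3) and (10), the bivariate corner values are $(1-r)^c{}_2F_1(c,c;1;r)$ at $(0,0)$ and $(1-r)^c{}_2F_1(c,c;a;r)$ at $(1,1)$. Euler's transformation, with $c=a+1$, gives the stated forms. ∎

### Proof of Theorem 4

Here $g(y)=y^a$, $\beta_{a,1}(y)=ay^{a-1}$ and $\sigma^2=1/12$. Rodrigues' formula gives the orthogonal polynomials
$$Q_j(y)=(-1)^jy^{1-a}\frac{d^j}{dy^j}\{y^{j+a-1}(1-y)^j\},$$
with leading coefficient $(j+a)_j$. Let $\phi$ be a polynomial or $\phi(y)=y^a$. Integrating by parts $j$ times, with all boundary terms equal to zero, we obtain
$$\int_0^1\phi\,Q_j\,\beta_{a,1}=a\int_0^1\phi^{(j)}(y)\,y^{j+a-1}(1-y)^j\,dy.$$
The choices $\phi=Q_j$ and $\phi=g$ give
$$\int_0^1Q_j^2\beta_{a,1}=\frac{a\,(j!)^2}{2j+a},\qquad\int_0^1gQ_j\beta_{a,1}=\frac{(-1)^j(-a)_j\,a\,j!}{(2a)_{j+1}}.$$
Therefore
$$g_j^2=a(2j+a)\left\{\frac{(-a)_j}{(2a)_{j+1}}\right\}^2=O(j^{-6a-1}).$$
This proves (9). For even $\nu$, the factor $(-a)_j$ vanishes exactly when $j>a$. Since $a\ge1/2$, we have $3a\ge a+1=c$. So $\sum_jj^{2\eta}g_j^2<\infty$ whenever $\eta<c$, and Theorem 2 yields
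$$\sum_kk^\eta p_k<\infty\iff\eta<\nu/2+1.\tag{12}$$

(i) Strict stationarity is inherited from $(X,W)$. By (5), $\rho_{U_\nu}(h)\to1$ as $h\to0$ if and only if $\rho^2(h)\to1$. The variance of $Z(0)+Z(2h)-2\rho(h)Z(h)$ is nonnegative, which gives $\rho(2h)\ge2\rho^2(h)-1$. Hence $\rho^2(h)\to1$ is equivalent to $\rho(h)\to1$.

(ii) By (i), we may assume that $\rho$ is continuous. For $\tau\ge1$, apply Theorem 3(i). For $\tau<1$, necessity was shown at the start of the proof of Theorem 3. For sufficiency, (11) and $1-\rho^{2k}\le2k(1-\rho)$ give $M_k\le2k\,\mathrm E\|\omega\|^{2\tau}$, and $\sum_kkp_k<\infty$ by (12).

(iii) and (iv) We have
$$p_1=12g_1^2\,\frac{a+1}{a+2}=\frac{3a(a+1)}{(2a+1)^2},$$
which is the stated value. By (5), $p_1\rho^2\le\rho_{U_\nu}\le p_1\rho^2+(1-p_1)\rho^4$. All the assertions follow. ∎

### Proof of Theorem 5

Under (7), $Z$ has a continuous version, and we work with it. We use the fact that the support of a centered Gaussian measure on a separable Banach space is the closure of its Cameron–Martin space [4, Theorem 3.6.1].

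The next lemma belongs to the theory of polarity of points for Gaussian fields, and we claim no novelty for it. The covering and conditioning method for the critical case is Talagrand's [16]; see also [6, 10]. We include a proof so that no assumption beyond (7) has to be checked.

**Lemma 1.** *Under (7), $V=(Z_1,\dots,Z_q)$ has a zero with positive probability if and only if either $qH<d$, or $H=1$ and $q=d$.*

*Proof.* **Case $qH<d$.** Let $D$ be a small closed cube, and put $L_\varepsilon=\varepsilon^{-q}\operatorname{Leb}\{s\in D:\|V(s)\|\le\varepsilon\}$ for $\varepsilon\le1$. Then $\mathrm EL_\varepsilon$ is bounded away from zero, and
$$\mathrm EL_\varepsilon^2\le C\int_D\int_D\{1-\rho^2(s-t)\}^{-q/2}\,ds\,dt<\infty.$$
So $\Pr(L_\varepsilon>0)\ge(\mathrm EL_\varepsilon)^2/\mathrm EL_\varepsilon^2$ is bounded away from zero. These events decrease as $\varepsilon\downarrow0$. On their intersection, $V$ has a zero in $D$ by compactness.

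**Case $H=1$ and $q\le d$.** By (7), $\rho$ is $C^2$ and $-\nabla^2\rho(0)$ is positive definite. The components of $f=-(\partial_1\rho,\dots,\partial_q\rho)$ belong to the Cameron–Martin space of $Z$. We have $f(0)=0$, and the Jacobian of $f$ in the first $q$ variables is invertible at $0$. Hence $f$ has nonzero Brouwer degree on a small ball of $\mathbb R^q\times\{0\}$. Every continuous map uniformly close to $f$ has a zero in that ball, and $V$ is such a map with positive probability.

**The remaining cases.** We use only the bound $1-\rho(h)\le C\|h\|^{2H}$. If $H=1$ and $q>d$, replace $H$ by $d/q$. We may thus assume $H<1$ and $qH\ge d$.

*Step 1: small oscillations.* Consider the processes $2^{jH}\{V(2^{-j}s)-V(0)\}$ on $[-1,1]^d$, and let $O_j$ be their supremum norms. By Kolmogorov's criterion, these processes are tight, and every moment of $O_j$ is bounded in $j$. A subsequential limit is centered Gaussian, so it gives positive mass to every open ball around $0$. It follows that $\ell=\liminf_jO_j$ satisfies $\Pr(\ell\le\varepsilon)>0$ for every $\varepsilon>0$.

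Split the spectral representation of $V$ into independent parts, with frequencies in the annuli $i\le\|\omega\|<i+1$. Each part has smooth paths. Since $H<1$, removing finitely many parts does not change $\ell$. By Kolmogorov's zero–one law, $\ell$ is almost surely constant, so $\ell=0$ almost surely.

*Step 2: conditioning.* Let $\zeta$ be the value at $0$ of a finite sum of these parts, chosen to have positive variance. Then $\mathrm E\{V(s)\mid\zeta\}=\gamma(s)\zeta$, where $\gamma$ is smooth and $\gamma(0)=1$. Fix a closed dyadic cube $D$ of side at most one on which $\gamma\ge1/2$, and put $\Psi=V/\gamma$ on $D$.

The field $\zeta-\Psi=-(V-\gamma\zeta)/\gamma$ is independent of $\zeta$, and $V(s)=0$ exactly when $\zeta-\Psi(s)=\zeta$. The vector $\zeta$ has a density. So $V$ almost surely has no zero in $D$, provided that $\Psi(D)$ is almost surely Lebesgue null. By stationarity and a countable covering of $\mathbb R^d$, it remains only to prove this last property.

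*Step 3: covering.* For a closed dyadic cube $Q\subset D$ of side $l_Q$,
$$\operatorname{diam}\Psi(Q)\le C\{\operatorname{diam}V(Q)+l_Q\sup_D\|V\|\}.$$
Fix $\varepsilon>0$, and call $Q$ *good* if $\operatorname{diam}\Psi(Q)\le\varepsilon l_Q^H$. By Step 1 and stationarity, each fixed $t\in D$ almost surely lies in a good cube. Let $E_J$ be the union of the dyadic cubes of side $2^{-J}$ in $D$ that lie in no good cube. By Fubini's theorem and dominated convergence, $\mathrm E\operatorname{Leb}(E_J)\to0$.

The cube $D$ is covered by $E_J$ and the maximal good cubes of side at least $2^{-J}$. The latter do not overlap, so their images have total volume at most
$$C\varepsilon^q\sum_Ql_Q^{qH}\le C\varepsilon^q\sum_Ql_Q^d\le C\varepsilon^q.$$
For $Q$ of side $2^{-J}$, Step 1 gives $[\mathrm E\{\operatorname{diam}\Psi(Q)\}^{2q}]^{1/2}\le C2^{-JqH}\le C\operatorname{Leb}(Q)$. Two applications of the Cauchy–Schwarz inequality give
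$$\mathrm E\operatorname{Leb}\{\Psi(E_J)\}\le C\sum_Q\operatorname{Leb}(Q)\Pr(Q\subset E_J)^{1/2}\le C\{\mathrm E\operatorname{Leb}(E_J)\}^{1/2}.$$
Letting $J\to\infty$ and then $\varepsilon\to0$ shows that $\Psi(D)$ is almost surely null. ∎

We now prove the theorem. Let $V=(X,W)$, which has $\nu+2$ components. Then $U_\nu=\|X\|^\nu/\|V\|^\nu$ on the open set $\{V\ne0\}$. Any continuous version agrees with this formula at rational sites, and hence on that whole set.

(i) Under the stated condition, Lemma 1 shows that $V$ almost surely has no zero. So $U_\nu$ is continuous.

Otherwise, with positive probability, $V$ has a zero $s_0$. Fix a closed ball with rational center and radius. On the event that $X$ vanishes somewhere in it, let $s^*$ be the lexicographically first such zero. This point is a measurable function of $X$, and $W$ is independent of $X$, so $W(s^*)\ne0$ almost surely. Thus $s^*$ is a continuity point with $U_\nu(s^*)=0$.

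Exchanging $X$ and $W$, every such ball that contains a zero of $W$ almost surely contains a continuity point with $U_\nu=1$. There are countably many balls, and both conclusions apply to all those containing $s_0$. Hence no version is continuous.

(ii) By (i), we may assume $\nu+2>d$, so that $V$ has no zero. The map $x\mapsto\|x\|^\nu$ is $C^m$ if $\nu$ is even or $\nu>m$. It is smooth away from $0$, and $X$ has no zero if $\nu>d$, by Lemma 1. This proves sufficiency.

Suppose now that $\nu$ is odd and $\nu\le\min(d,m)$. Take $f$ as in the proof of Lemma 1, with $q=\nu$, and apply the support theorem in $C^1$ on a small closed ball around $0$. With positive probability, $X$ is so close to $f$ that it has a zero $s_0$ with $\partial_1X(s_0)\ne0$. Along the first coordinate direction $e_1$,
$$U_\nu(s_0+te_1)=C_0|t|^\nu+o(|t|^\nu),\qquad C_0>0.$$
As $\nu$ is odd, this function has no Taylor expansion of order $\nu$ at $t=0$. Since $\nu\le m$, no version is $C^m$. ∎

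### Proof of Theorem 6

Here $g(y)=F^{-1}(y^a)$.

(i) The function $g$ is nondecreasing and nonconstant, so $\operatorname{cov}\{g(Y),Y\}>0$. Hence $g_1\ne0$ and $p_1>0$. The proofs of Theorem 4(i) and (iv) use only this fact and (5).

(ii) Near $0$, $F(x)=x^\xi A(x)$ with $A$ analytic and $A(0)>0$. So $F^{1/\xi}$ has an analytic inverse near $0$. The same argument applies to $\{1-F(1-x)\}^{1/\delta}$. Also, $1-(1-t)^a$ is $t$ times an analytic function that is positive at $0$.

Consequently, at either endpoint $y_0\in\{0,1\}$, with $t=|y-y_0|$,
$$g(y)-g(y_0)=t^p\,\Lambda(t^p,t),$$
where $\Lambda$ is analytic near $(0,0)$ and $\Lambda(0,0)\ne0$. The exponent is $p=a/\xi$ at $0$ and $p=1/\delta$ at $1$.

If $p$ is an integer, $g$ is analytic at that endpoint and the integral (8) converges there. Otherwise, termwise differentiation gives $|g^{(m)}(y)|\asymp t^{p-m}$. Then (8) converges at $0$ exactly when $m<2p+a$, and at $1$ exactly when $m<2p+1$. These bounds are $m_0$ and $m_1$. Since $g$ is smooth on $(0,1)$, Theorem 3(iii) gives the result.

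(iii) Suppose that $S$ is mean-square differentiable. Then $\rho$ is continuous by (i), and Theorem 3(iii) gives $\int_{1/2}^1g'(x)^2(1-x)\,dx<\infty$. For $1/2<y_0<y<1$, the Cauchy–Schwarz inequality yields
$$g(y)-g(y_0)\le\left\{\int_{y_0}^1g'(x)^2(1-x)\,dx\right\}^{1/2}\sqrt{-\ln(1-y)}.$$
Divide by the square root, and let $y\uparrow1$ and then $y_0\uparrow1$. This gives $g(y)/\sqrt{-\ln(1-y)}\to0$. Since $1-y^a\asymp1-y$, this contradicts the assumption on $F$. ∎
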